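# Beyond M-Stationarity without Linear Independence: An Approximation Method for Non-Lipschitz Mathematical Programs with Switching Constraints and Tame Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mathematical programs with switching constraints (MPSCs) whose objective contains a non-Lipschitz term. Lv, Peng and Wan stated that second-order points of their relaxation have S-stationary limits under the MPSC Mangasarian–Fromovitz (MF) qualification. We show that these limits need not even be M-stationary, and we replace the relaxation by a penalty and smoothing method with a logarithmic term and a linear tilt. Suppose that the data are $C^2$ and tame (for example, real analytic or semialgebraic), the tilt avoids a null set, and the slope of the logarithmic term is small. Then every feasible limit of inexact second-order points at which MPSC quasinormality or relaxed constant rank holds satisfies a condition between B- and M-stationarity, called M⁺-stationarity. This covers the MPSC-MF qualification. If the biactive multipliers are unique, the limit is S-stationary. Linear independence, strict complementarity and second-order sufficiency are not assumed.

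**Keywords:** switching constraint; non-Lipschitz; stationary point; approximation method; o-minimal structure

## 1. Introduction

A switching constraint requires at least one of two functions to vanish. Such constraints model switching controls and either–or decisions [1,2], and sparse solutions are promoted by adding an $\ell_p$ term to the objective. This leads to the problem

$$
\begin{array}{ll}
\min\limits_{x\in\mathbb R^n} & F(x)=f(x)+\|Dx\|_p^p\\
\text{s.t.} & g(x)\le 0,\quad h(x)=0,\quad G_\ell(x)H_\ell(x)=0,\ \ \ell=1,\dots,l,
\end{array}\tag{1}
$$

where $0<p<1$ and $D\in\mathbb R^{r\times n}$ has rows $D_i^T$. Throughout, $f,g,h,G,H$ are twice continuously differentiable.

Methods for MPSCs largely follow those for complementarity constraints. There, Scholtes [3] obtained strongly (S-) stationary limits from linear independence, a second-order necessary condition and upper-level strict complementarity. Guo and Chen [4] treated complementarity constraints with a non-Lipschitz objective. For smooth MPSCs, Kanzow, Mehlitz and Steck [5] showed that Scholtes' relaxation gives only weak stationarity in general, while another relaxation gives Mordukhovich (M-) stationarity. Augmented Lagrangian and penalty decomposition methods reach M-stationary points under very weak qualifications [6–8].

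Stronger conclusions are known for methods that search among the branches of a complementarity problem with a smooth objective. Birgin and Martínez [9] obtain S-stationarity under linear independence by swapping variables. Nurkanović and Leyffer [10] obtain Bouligand (B-) stationarity under an MF-type condition by solving combinatorial subproblems.

We consider methods that ask only for local first- and second-order conditions in each subproblem. For such a method, Lv, Peng and Wan [11] (Theorem 8) stated that limits are S-stationary for problem (1) under the MPSC-MF qualification. Their proof invokes linear independence, and the statement is false. Our contributions are the following.

1. We show that the relaxation of [11] can converge to a point that is not M-stationary. In the example the data are polynomial, MPSC-MF holds and the multiplier is unique.
2. We introduce M⁺-stationarity. It lies between B- and M-stationarity and equals S-stationarity when the biactive multipliers are unique.
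3. We give a method whose feasible limits are M⁺-stationary under MPSC quasinormality, hence under MPSC-MF, and also under relaxed constant rank (Theorem 3). This holds for tame data, almost every tilt and a small slope parameter. For analytic or semialgebraic data, an explicit schedule for the slope suffices.

We know of no earlier method of this kind that guarantees more than M-stationarity when an MF-type condition is the only constraint qualification.

Several ingredients are borrowed. The slack variables come from penalty decomposition [8,12], and the logarithmic term is the log-sum penalty of sparse recovery [13]. Bounding multiplier estimates by quasinormality follows [14]. Differentiation along penalty trajectories is classical [15], and finiteness of critical points under generic tilts is familiar in semialgebraic optimization [16]. Here the logarithmic term pushes the biactive slack variables toward zero and thereby probes the multiplier set. The tilt confines the limits to a locally finite set that does not depend on the slope.

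Section 2 collects the preliminaries. Section 3 treats stationarity conditions and qualifications. Section 4 presents the method and its convergence, and Section 5 concludes.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $g_+$ for the componentwise positive part of $g$, and $\pi_J$ for the projection onto the coordinates in $J$.

**Definition 1.** *An o-minimal structure is a family of subsets of the spaces $\mathbb R^N$, called definable sets, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. The structure is polynomially bounded if every positive definable function on an interval $(0,\kappa_0)$ is at least $\kappa^N$ near $0$, for some $N$.*

Sets described by first-order formulas in definable objects are definable, and so are derivatives of definable maps. We use the following standard facts [17,18].

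- **(O1)** A definable function on $(0,\tau_0)$ is $C^1$, monotone and of constant sign on some interval $(0,\tau_1)$. In particular, it has a limit in $[-\infty,\infty]$ at $0$.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** For finitely many definable sets and maps, there is a finite cylindrical decomposition into $C^1$ cells, compatible with the sets, on which the maps are $C^1$. Each cell is definably $C^1$-diffeomorphic to an open set.
- **(O4)** If $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is definable and $\dim\Gamma\le n$, then $\{x:(a,x)\in\Gamma\}$ is finite for all $a$ outside a Lebesgue null set.

**Definition 2.** *The data of problem (1) are tame if the function $\sigma\mapsto\sigma^p$, $\sigma>0$, and the restrictions of $f,g,h,G,H$ to every ball are definable in one o-minimal structure. They are polynomially tame if this structure can be taken polynomially bounded.*

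Real analytic data and $C^2$ semialgebraic data are polynomially tame for every $p$. Indeed, the restricted analytic functions and all real powers generate a polynomially bounded o-minimal structure [19].

**Lemma 1.** *Let $\chi$ be definable on $(0,\tau_0)$. If $\chi$ is bounded, then $\chi'$ is integrable near $0$ and $\tau\chi'(\tau)\to0$. If $\chi=O(\tau^q)$ for a positive integer $q$, then $\chi'=O(\tau^{q-1})$.*

**Proof.** A bounded monotone $C^1$ function has an integrable derivative. By (O1), $\tau\chi'$ has a limit, and integrability forces it to be $0$. Applying this to $\chi/\tau^q$ gives the second claim. □

## 3. The Non-Lipschitz MPSCs and Their Stationarity Conditions

Fix a feasible point $\bar x$. Let $I_{D0}$ and $I_{D\ne}$ contain the indices with $D_i^T\bar x=0$ and $D_i^T\bar x\ne0$, respectively, and let $I_g=\{i:g_i(\bar x)=0\}$. Let $I_G$, $I_H$ and $I_{GH}$ contain the indices $\ell$ for which only $G_\ell$, only $H_\ell$, or both vanish at $\bar x$. We list the active functions

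$$
D_i^Tx\ (i\in I_{D0}),\quad g_i\ (i\in I_g),\quad \text{all } h_i,\quad G_\ell\ (\ell\in I_G\cup I_{GH}),\quad H_\ell\ (\ell\in I_H\cup I_{GH})
$$

as $c_j$, $j\in\mathcal A$. Two sets of labels are distinguished.

- $\mathcal E$ contains the labels of all $h_i$, of $G_\ell$ for $\ell\in I_G$, and of $H_\ell$ for $\ell\in I_H$.
- $\mathcal B$ contains the biactive labels, those of $G_\ell$ and $H_\ell$ for $\ell\in I_{GH}$.

For $j\in\mathcal B$, let $\ell(j)$ be the index of its pair and $j^*$ the other label of that pair.

### 3.1. The Stationarity Conditions

Put $\varphi(x)=f(x)+\sum_{i\in I_{D\ne}}|D_i^Tx|^p$. The multipliers of weak stationarity form the polyhedron

$$
\Lambda=\Big\{\lambda\in\mathbb R^{\mathcal A}:\ \nabla\varphi(\bar x)+\sum_{j\in\mathcal A}\lambda_j\nabla c_j(\bar x)=0,\ \ \lambda_j\ge0\text{ for the labels of }g\Big\}.
$$

Call $J\subset\mathcal B$ *free* if $\pi_J\Lambda$ has nonempty interior in $\mathbb R^J$. The empty set is free when $\Lambda\neq\emptyset$, and subsets of free sets are free. For $\lambda\in\Lambda$, put

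$$
R(\lambda)=\{j\in\mathcal B:\lambda_{j^*}\ne0\}.
$$

**Definition 3.** *An M-multiplier is a $\lambda\in\Lambda$ with $\lambda_j\lambda_{j^*}=0$ for all $j\in\mathcal B$. The point $\bar x$ is*

- *M-stationary if an M-multiplier exists;*
- *M⁺-stationary if there is an M-multiplier $\lambda$ such that $R(\lambda)$ is free;*
- *B-stationary if, for every $J\subset\mathcal B$ containing exactly one label of each biactive pair, some $\lambda\in\Lambda$ has $\lambda_J=0$;*
- *S-stationary if some $\lambda\in\Lambda$ has $\lambda_{\mathcal B}=0$.*

*The biactive multipliers are unique if $\pi_{\mathcal B}\Lambda$ has at most one element.*

M- and S-stationarity are as in [11]. By Farkas' lemma, B-stationarity says that $\varphi$ has no descent direction on any linearized branch within $\{d:D_i^Td=0,\ i\in I_{D0}\}$.

The biactive multipliers are unique under linear independence and under the strict MF condition of [20], which makes the whole multiplier unique. They are also unique whenever no linear relation among the active gradients involves a biactive one.

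**Theorem 1.** *We have S-stationary ⇒ B-stationary ⇒ M⁺-stationary ⇒ M-stationary. If the biactive multipliers are unique, then M⁺-stationary ⇒ S-stationary.*

**Proof.** The first and third implications are immediate. Let $\bar x$ be B-stationary. Choose $J$ maximal among the free sets with at most one label of each pair. The set $\Lambda_0=\{\lambda\in\Lambda:\lambda_J=0\}$ is nonempty.

Let $j$ belong to a biactive pair that does not meet $J$. Then $J\cup\{j\}$ is not free. Since $\Lambda$ is convex and $J$ is free, $\lambda_j$ is an affine function of $\lambda_J$ on $\Lambda$. Hence $\lambda_j$ is constant on $\Lambda_0$, and B-stationarity shows that the constant is $0$. Thus every $\lambda\in\Lambda_0$ is an M-multiplier with $R(\lambda)\subset J$.

If the biactive multipliers are unique, no nonempty set is free. Finally, $R(\lambda)=\emptyset$ means $\lambda_{\mathcal B}=0$. □

M⁺-stationarity is modelled on Gfrerer's strong M-stationarity [2,21], which supplements M-stationarity with a rank condition. If $R(\lambda)$ is free, subtracting suitable multipliers shows that deleting the gradients labelled by $R(\lambda)$ preserves the rank of the active family. The converse fails.

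**Example 1.** In all examples, an additional variable $x_0$ enters only through the term $|x_0|^p$. It vanishes at the points considered and is suppressed. Consider

$$
\min\ x_1\quad\text{s.t.}\quad x_2+x_3\le0,\quad x_3\le0,\quad x_1x_2=0 .
$$

At the origin, the multiplier is unique, with biactive part $(-1,0)$. Deleting $\nabla H$ preserves the rank. The origin is M-stationary but not M⁺-stationary.

### 3.2. The Qualifications

Call $\lambda\in\mathbb R^{\mathcal A}\setminus\{0\}$ *abnormal* if $\sum_j\lambda_j\nabla c_j(\bar x)=0$ and $\lambda_j\ge0$ for the labels of $g$. The following qualifications appear in [11]; we state quasinormality in its usual form.

**Definition 4.** *At $\bar x$,*

*(a) MPSC-MF holds if there is no abnormal $\lambda$;*

*(b) MPSC quasinormality holds if there is no abnormal $\lambda$ such that $\lambda_j\lambda_{j^*}=0$ on $\mathcal B$ and, for some sequence $x^k\to\bar x$, $\lambda_jc_j(x^k)>0$ whenever $\lambda_j\ne0$;*

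*(c) MPSC relaxed constant rank (MPSC-RCR) holds if $\{\nabla c_j(x)\}_{j\in J}$ has constant rank near $\bar x$ whenever $\mathcal E\subset J\subset\mathcal A$.*

Clearly (a) implies (b). Condition (c) holds for every matrix $D$ when $g,h,G,H$ are affine.

## 4. The Approximation Method and Its Convergence

The relaxation of [11] replaces $|D_i^Tx|^p$ by $(|D_i^Tx|+\epsilon_i)^p$ and the switching constraints by $|G_\ell H_\ell|\le t$. Two examples show that both the method and the conclusion of [11] (Theorem 8) have to change.

**Example 2.** Consider

$$
\min\ -x_1-x_2+x_1x_3\quad\text{s.t.}\quad x_1-x_2-x_3\le0,\quad x_2-x_1-x_3\le0,\quad x_1x_2=0 .
$$

At $(\sqrt t,\sqrt t,0)$ the relaxed problem has three active constraints with independent gradients. Their multipliers $\sqrt t/2$, $\sqrt t/2$ and $1/\sqrt t$ are positive. Hence this point is a strict local minimizer, and the second-order condition holds because the tangent subspace is $\{0\}$.

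At the limit $0$, MPSC-MF holds. The multiplier is unique, with biactive part $(1,1)$. Thus the limit is not M-stationary.

**Example 3.** We adapt an example from [20]. The origin is the only global minimizer of

$$
\min\ x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\quad x_3\le4x_2,\quad x_1x_2=0,
$$

and it satisfies MPSC-MF. S-stationarity would require inequality multipliers with $\mu_1=\mu_2=1/4$ and $\mu_1+\mu_2=1$. Hence no method able to find this minimizer guarantees S-stationarity under MPSC-MF alone.

### 4.1. The Approximate Problem

Let $v=(x,u,y,z)\in\mathbb R^n\times\mathbb R^r\times\mathbb R^l\times\mathbb R^l$. We call the entries of $u,y,z$ slack coordinates. The *lift* of $\bar x$ is $\bar v=(\bar x,D\bar x,G(\bar x),H(\bar x))$. For $\tau\in(0,1)$, a slope $\kappa\in(0,1)$ and a tilt $a\in\mathbb R^n$, we minimize

$$
\begin{aligned}
P_{\tau,\kappa,a}(v)={}&f(x)+\tau\langle a,x\rangle+\sum_{i=1}^r(|u_i|+\tau^2)^p
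+\sum_{\ell=1}^l\Big[\frac{(y_\ell z_\ell)^2}{2\tau^8}+\psi_\ell(y_\ell)+\psi_\ell(z_\ell)\Big]\\
&+\frac{\|Dx-u\|^2+\|g_+(x)\|^2+\|h(x)\|^2+\|G(x)-y\|^2+\|H(x)-z\|^2}{2\tau^2},
\end{aligned}\tag{2}
$$

where

$$
\psi_\ell(\zeta)=\tau\log\big(1+\kappa^\ell|\zeta|/\tau\big)
$$

and $\kappa^\ell$ is the $\ell$th power of $\kappa$. The function $P=P_{\tau,\kappa,a}$ is $C^1$ except for univariate kinks where a slack coordinate vanishes. Its subdifferential $\partial P$ uses, at each kink, the interval between the one-sided derivatives.

The *smooth piece* $Q$ of $P$ at a point $v$ is obtained as follows. Freeze at zero the slack coordinates that vanish at $v$. Replace $(g_i)_+$ by $g_i$ if $g_i(x)\ge0$ at this point, and by $0$ otherwise. Then $Q$ is $C^2$ in the remaining coordinates near $v$.

**Definition 5.** *We call $v$ a second-order point of $P_{\tau,\kappa,a}$ if*

$$
\operatorname{dist}(0,\partial P(v))\le\tau^2\qquad\text{and}\qquad\nabla^2Q(v)\succeq-\tau^2I. \tag{3}
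$$

*Given $a$, $\tau_k\to0$ and $\kappa_k\in(0,1)$, a feasible point $\bar x$ is a feasible limit of the method if second-order points $v^k$ of $P_{\tau_k,\kappa_k,a}$ converge to its lift along a subsequence.*

The first condition in (3) implies $\|\nabla Q(v)\|\le\tau^2$.

**Proposition 1.** *Let $a$, $\tau_k\to0$ and $\kappa_k\in(0,1)$ be arbitrary, and put $P_k=P_{\tau_k,\kappa_k,a}$.*

*(i) Every local minimizer of $P_k$ is a second-order point.*

*(ii) If $x^k\to\bar x$ and $P_k(v^k)$ is bounded above, then $\bar x$ is feasible and $v^k\to\bar v$.*

*(iii) The lift of every strict local minimizer of problem (1) is a limit of local minimizers of $P_k$.*

**Proof.** (i) We have $0\in\partial P_k(v)$. Moreover, $Q\ge P_k$ near $v$ in the unfrozen coordinates, with equality at $v$. So $v$ minimizes $Q$ locally.

(ii) All terms of (2) except the first two are nonnegative. Hence all residuals and all products $y_\ell^kz_\ell^k$ tend to zero.

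(iii) Minimize $P_k$ over a small closed ball around $\bar v$. Since $P_k(\bar v)\to F(\bar x)$, part (ii) shows that every accumulation point of the minimizers is the lift of a feasible $\tilde x$ with $F(\tilde x)\le F(\bar x)$. Thus $\tilde x=\bar x$, and the minimizers are eventually interior. □

The bound in (ii) holds whenever $v^k$ is no worse than the lift of a fixed feasible point.

### 4.2. The Multiplier Estimates

The *multiplier estimates* at $v$ are

$$
(\gamma,\mu,\nu,\alpha,\beta)=\tau^{-2}\big(Dx-u,\ g_+(x),\ h(x),\ G(x)-y,\ H(x)-z\big).
$$

Put $\hat\alpha_\ell=y_\ell z_\ell^2/\tau^8$ and $\hat\beta_\ell=y_\ell^2z_\ell/\tau^8$. At a second-order point, each of the following relations holds up to an error of at most $\tau^2$:

$$
\begin{gathered}
\nabla f+\tau a+D^T\gamma+\sum_i\mu_i\nabla g_i+\sum_i\nu_i\nabla h_i+\sum_\ell(\alpha_\ell\nabla G_\ell+\beta_\ell\nabla H_\ell)=0,\\
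\gamma_i\in\partial(|\cdot|+\tau^2)^p(u_i),\qquad
\alpha_\ell\in\hat\alpha_\ell+\partial\psi_\ell(y_\ell),\qquad
\beta_\ell\in\hat\beta_\ell+\partial\psi_\ell(z_\ell).
\end{gathered}\tag{4}
$$

In particular,

$$
|\alpha_\ell-\hat\alpha_\ell|,\ |\beta_\ell-\hat\beta_\ell|\le\kappa^\ell+\tau^2<2. \tag{5}
$$

**Lemma 2.** *At a second-order point, put $m_\ell=\min\{|y_\ell|,|z_\ell|\}$ and $K_\ell=\max\{|\hat\alpha_\ell|,|\hat\beta_\ell|\}$. Then*

$$
m_\ell\le\sqrt2\,\tau^3,\qquad
\min\{|\hat\alpha_\ell|,|\hat\beta_\ell|\}^2\le3\tau K_\ell,\qquad
(y_\ell z_\ell)^2\le\sqrt2\,\tau^{11}K_\ell .
$$

**Proof.** Drop the index and assume $yz\ne0$, the other case being trivial. Apply (3) to the direction with components $(y,-z)$ in this pair and $0$ elsewhere. Since $\psi''<0$ away from zero,

$$
\frac{y^2+z^2}{\tau^2}-\frac{2y^2z^2}{\tau^8}\ge-\tau^2(y^2+z^2).
$$

Using $y^2+z^2\le2\max\{y^2,z^2\}$ gives $m^2\le2\tau^6$. The other bounds follow from $\min\{|\hat\alpha|,|\hat\beta|\}^2=m^3K/\tau^8$ and $(yz)^2=\tau^8mK$. □

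**Theorem 2.** *Let $a$ and $\kappa_k\in(0,1)$ be arbitrary, and let $\tau_k\to0$. Let second-order points $v^k$ of $P_{\tau_k,\kappa_k,a}$ converge to the lift of a feasible $\bar x$. Let $\lambda^k\in\mathbb R^{\mathcal A}$ collect the estimates belonging to the active functions.*

*(i) If MPSC quasinormality or MPSC-RCR holds at $\bar x$, then all multiplier estimates are bounded.*

*(ii) If the estimates are bounded, then $\{i:u_i^k=0\}=I_{D0}$ for large $k$, and every accumulation point of $\lambda^k$ lies in $\Lambda$. If also $\kappa_k\to0$, every such point is an M-multiplier.*

**Proof.** First consider the estimates not contained in $\lambda^k$. For $i\in I_{D\ne}$ we have $\gamma_i^k\to p|D_i^T\bar x|^{p-1}\operatorname{sign}(D_i^T\bar x)$. For $i\notin I_g$, eventually $\mu_i^k=0$. For $\ell\in I_G$ we have $\hat\beta_\ell=\hat\alpha_\ell y_\ell/z_\ell$ and $|\psi_\ell'(z_\ell)|\le\tau/|z_\ell|$, so $\beta_\ell^k=o(1+\|\lambda^k\|)$. The case $\ell\in I_H$ is symmetric. Therefore (4) gives

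$$
\nabla\varphi(\bar x)+\sum_{j\in\mathcal A}\lambda_j^k\nabla c_j(\bar x)=o(1+\|\lambda^k\|). \tag{6}
$$

(i) We first note that

$$
|\lambda_j^k|>2\quad\Longrightarrow\quad\lambda_j^kc_j(x^k)>0\ \text{ and }\ |c_j(x^k)|\ge\tau_k^2|\lambda_j^k|. \tag{7}
$$

For $g$ and $h$ this is immediate. For the other labels, $c_j(x^k)$ equals $\tau_k^2\lambda_j^k$ plus the corresponding slack coordinate. By (4) and (5), that coordinate is zero or has the sign of $\lambda_j^k$.

Suppose that $M_k=\|\lambda^k\|\to\infty$ and $\lambda^k/M_k\to\tilde\lambda$ along a subsequence. By (6), $\tilde\lambda$ is abnormal. By (5) and Lemma 2, $\tilde\lambda_j\tilde\lambda_{j^*}=0$ on $\mathcal B$. Together with (7), this contradicts quasinormality.

Under MPSC-RCR, put $J=\mathcal E\cup\operatorname{supp}\tilde\lambda$. By (7), $\|c_J(x^k)\|$ is at least a positive multiple of $\tau_k^2M_k$. Let $\xi$ be an accumulation point of $c_J(x^k)/\|c_J(x^k)\|$. By the rank theorem, $c_J$ maps a neighborhood of $\bar x$ onto a $C^1$ manifold whose tangent space at $0$ is the range of the Jacobian of $c_J$ at $\bar x$. So $\xi$ lies in this range, and $\sum_{j\in J}\tilde\lambda_j\xi_j=0$. Every summand is nonnegative by (7). Hence $\xi$ vanishes on $\operatorname{supp}\tilde\lambda$.

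For $j\in\mathcal E\setminus\operatorname{supp}\tilde\lambda$ we have $c_j(x^k)=o(\tau_k^2M_k)$. This is clear for $h$. For $\ell\in I_G$ it follows from $y_\ell=\tau^8\hat\alpha_\ell/z_\ell^2=O(\tau_k^8M_k)$, and $I_H$ is symmetric. Thus $\xi=0$, contradicting $\|\xi\|=1$.

(ii) If $i\in I_{D0}$ and $u_i^k\ne0$ infinitely often, then (4) makes $\gamma_i^k$ unbounded. For $i\in I_{D\ne}$, eventually $u_i^k\neq0$. The remaining claims follow from (5), (6) and Lemma 2. □

### 4.3. The Limits for a Fixed Slope

In this subsection the data are tame. Let $L(a,\kappa)$ be the set of feasible points whose lift is a limit, as $\tau_k\to0$, of second-order points of $P_{\tau_k,\kappa,a}$ with bounded multiplier estimates. For $\varrho>0$, put

$$
\Gamma_\varrho=\{\omega=(a,\kappa,\bar x):\ \bar x\in L(a,\kappa),\ \|\bar x\|<\varrho\}.
$$

This set is definable, since (3) involves the logarithm only through its derivatives.

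We replace sequences by curves. By (O2), choose definably a bound $C(\omega)$ that is valid for the estimates along some such sequence. Let $S(\tau,\omega)$ be the set of second-order points of $P_{\tau,\kappa,a}$ that obey this bound and lie within distance $1$ of $\bar v$. By o-minimality and (O1), this set is nonempty for all small $\tau$, and its distance from $\bar v$ tends to $0$. Choose definably a point $v(\tau,\omega)\in S(\tau,\omega)$ that attains this distance up to $\tau$. Then

$$
v(\tau,\omega)\to\bar v\qquad(\tau\downarrow0).
$$

Call a coordinate $y_\ell$ or $z_\ell$ *vanishing* if it is zero at $\bar v$. With the index sets of $\bar x$, define

$$
T(x)=\sum_{\ell\in I_H}\log|G_\ell(x)|+\sum_{\ell\in I_G}\log|H_\ell(x)|,
$$

$$
\tilde P=P-|I_{D0}|\,\tau^{2p}-\tau\sum_{\ell\in I_G\cup I_H}\log(\kappa^\ell/\tau).
$$

In $\tilde P$, the logarithmic term of a nonvanishing coordinate $\zeta$ becomes $\tau\log(|\zeta|+\tau/\kappa^\ell)$.

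**Lemma 3.** *Fix $\omega\in\Gamma_\varrho$ and write $v(\tau)=v(\tau,\omega)$. Then every vanishing coordinate is $o(\tau)$, and*

$$
\tilde P_{\tau,\kappa,a}(v(\tau))=F(\bar x)+\tau\big(\langle a,\bar x\rangle+T(\bar x)\big)+o(\tau). \tag{8}
$$

**Proof.** For small $\tau$, the curve is $C^1$ with monotone coordinates. The signs of its slack coordinates and of all $g_i(x(\tau))$ are constant. By Theorem 2(ii), $u_i=0$ exactly for $i\in I_{D0}$. Hence one formula $Q(\tau,\cdot)$ gives the smooth piece along the curve, and $v'$ vanishes in the frozen coordinates.

Let $e(\tau)=\nabla Q(\tau,v(\tau))$. Then $e=O(\tau^2)$, so $e'=O(\tau)$ by Lemma 1. Since $e'=\nabla^2Q\,v'+\partial_\tau\nabla Q$, condition (3) and Lemma 1 give

$$
\langle\partial_\tau\nabla Q,v'\rangle\le\|e'\|\,\|v'\|+\tau^2\|v'\|^2\le C\|v'\|. \tag{9}
$$

We examine the contributions of the terms of (2) to the left side.

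- The tilt and the terms $(|u_i|+\tau^2)^p$, $i\in I_{D\ne}$, contribute $O(\|v'\|)$.
- A residual term $\rho^2/(2\tau^2)$ contributes $-2\tau^{-3}\rho\rho'$, where $\rho$ is evaluated along the curve. The estimates are bounded, so $\rho=O(\tau^2)$ and $\rho'=O(\tau)$. The contribution is $O(1)$.
- A product $\chi=y_\ell z_\ell$ contributes $-8\tau^{-9}\chi\chi'$. By (5) and Lemma 2, $\chi=O(\tau^5)$, so $\chi'=O(\tau^4)$. The contribution is $O(1)$.
- The logarithmic term of an unfrozen $\zeta\in\{y_\ell,z_\ell\}$ contributes

$$
\Big(\frac{w}{1+w}\Big)^2(\log|\zeta|)',\qquad w=\frac{\kappa^\ell|\zeta|}{\tau}. \tag{10}
$$

For a nonvanishing coordinate, (10) is $O(\|v'\|)$. For a vanishing one it is nonnegative, because $|\zeta|$ is positive, monotone and tends to $0$ as $\tau\downarrow0$. Thus (9) gives, for each unfrozen vanishing coordinate,

$$
\Big(\frac{w}{1+w}\Big)^2(\log|\zeta|)'\le C(1+\|v'\|).
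$$

The right side is integrable near $0$, whereas $\log|\zeta|\to-\infty$. So the limit of $w$, which exists by (O1), is $0$. This proves $\zeta=o(\tau)$.

Next, $\tilde P_{\tau,\kappa,a}(v(\tau))\to F(\bar x)$. The derivative of this function of $\tau$ is $\partial_\tau\tilde P+\langle e,v'\rangle$, and $\langle e,v'\rangle\to0$. In $\partial_\tau\tilde P$, the residual terms, the product terms and the remaining $\ell_p$ terms contribute $O(\tau)$. A vanishing coordinate contributes $\log(1+w)-w/(1+w)\to0$. The contribution of a nonvanishing coordinate tends to the logarithm of its absolute value at $\bar v$. Hence the derivative tends to $\langle a,\bar x\rangle+T(\bar x)$, and integration gives (8). □

**Lemma 4.** *If $\bar x\in L(a,\kappa)$ for arbitrarily small $\kappa$, then $\bar x$ is M⁺-stationary.*

**Proof.** Fix such a $\kappa$. Along the curve of Lemma 3, the active estimates converge to some $\lambda\in\Lambda$, by (O1) and Theorem 2(ii). We claim that

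$$
|\lambda_{j^*}|>\kappa^{\ell(j)}\quad\Longrightarrow\quad|\lambda_j|=\kappa^{\ell(j)}\qquad(j\in\mathcal B). \tag{11}
$$

By symmetry, suppose that $\ell\in I_{GH}$ and $\lim|\alpha_\ell|>\kappa^\ell$. By (5), $\hat\alpha_\ell$ has a finite nonzero limit. Hence $z_\ell\ne0$ for small $\tau$, and $\hat\beta_\ell\to0$ by Lemma 2. Since $z_\ell=o(\tau)$, we have $|\psi_\ell'(z_\ell)|\to\kappa^\ell$. Now (4) gives $|\beta_\ell|\to\kappa^\ell$, proving (11).

Take $\kappa_i\downarrow0$ with corresponding multipliers $\lambda^i$. Pass to a subsequence along which

$$
R=\{j\in\mathcal B:|\lambda^i_{j^*}|>\kappa_i^{\ell(j)}\}
$$

and the signs $\sigma_j$ of $\lambda_j^i$, $j\in R$, are constant. By (11), $R$ contains at most one label of each pair. Therefore $J=\{j\in\mathcal B:j^*\notin R\}$ contains $R$ and meets every biactive pair. Moreover, $\lambda_J^i\to0$.

The polyhedron $\pi_J\Lambda$ is closed, so some $\bar\lambda\in\Lambda$ has $\bar\lambda_J=0$. It is an M-multiplier with $R(\bar\lambda)\subset R$.

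The convex set $\pi_R\Lambda$ contains $0$ and all vectors $(\sigma_j\kappa_i^{\ell(j)})_{j\in R}$. If $b$ is orthogonal to these vectors, then the polynomial $\sum_{j\in R}b_j\sigma_j\kappa^{\ell(j)}$ has infinitely many roots. Its exponents are distinct, so $b=0$. Thus $R$ is free, and so is $R(\bar\lambda)$. □

Lemma 4 concerns a point that remains a limit while $\kappa$ varies. The next lemma shows that a generic tilt prevents the limits from drifting with $\kappa$.

**Lemma 5.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ such that, for $a\notin\mathcal N$, the set*

$$
Z(a)=\bigcup_{0<\kappa<1}L(a,\kappa)
$$

*has finitely many points in every ball.*

**Proof.** Fix a positive integer $\varrho$ and a choice of the index sets of Section 3. Let $\Gamma$ consist of the pairs $(a,\bar x)$ such that $\bar x$ has these index sets and $(a,\kappa,\bar x)\in\Gamma_\varrho$ for some $\kappa$. There are countably many such sets $\Gamma$. By (O4), it suffices to prove $\dim\Gamma\le n$.

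*Step 1.* We show that every definable $C^1$ curve $\theta\mapsto(a(\theta),\bar x(\theta))$ in $\Gamma$ satisfies

$$
\langle a+\nabla T(\bar x),\bar x'\rangle=0. \tag{12}
$$

Choose $\kappa(\theta)$ definably so that $\omega(\theta)=(a(\theta),\kappa(\theta),\bar x(\theta))\in\Gamma_\varrho$. Write $v(\tau,\theta)=v(\tau,\omega(\theta))$.

Apply (O3) in the $(\theta,\tau)$-plane and consider the cells directly above the line $\tau=0$. All but finitely many values of $\theta$ have a compact interval neighborhood $\Theta$ and a number $\tau_1>0$ with the following properties. The function $\kappa$ is $C^1$ on $\Theta$, and $v$ is $C^1$ on $\Theta\times(0,\tau_1)$. On this rectangle, the slack coordinates, the functions $g_i(x)$ and the components of $\partial_\theta v$ have constant signs.

Thus one smooth piece is valid on the rectangle. Also, $v$ is bounded and coordinatewise monotone in $\theta$, so $\int_\Theta\|\partial_\theta v\|\,d\theta$ is bounded uniformly in $\tau$. For $\theta_1<\theta_2$ in $\Theta$, the chain rule gives

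$$
\Big[\tilde P_{\tau,\kappa(\theta),a(\theta)}(v(\tau,\theta))\Big]_{\theta_1}^{\theta_2}
=\int_{\theta_1}^{\theta_2}\Big(\tau\langle a',x\rangle+\kappa'\,\partial_\kappa\tilde P+\langle\nabla Q,\partial_\theta v\rangle\Big)\,d\theta. \tag{13}
$$

The integral of the last term is $O(\tau^2)$. With $w$ as in (10), a vanishing and a nonvanishing coordinate contribute, respectively,

$$
\frac{\ell}{\kappa}\,\frac{w}{1+w}\qquad\text{and}\qquad-\frac{\ell}{\kappa}\,\frac1{1+w}
$$

to $\tau^{-1}\partial_\kappa\tilde P$. These quantities are uniformly bounded on the rectangle. For each $\theta$ they tend to $0$: in the first case $w\to0$ by Lemma 3, and in the second $w\to\infty$. By dominated convergence, the right side of (13) equals

$$
\tau\int_{\theta_1}^{\theta_2}\langle a',\bar x\rangle\,d\theta+o(\tau).
$$

Expand the left side of (13) by (8). Comparing the two sides first gives $F(\bar x(\theta_1))=F(\bar x(\theta_2))$, and then

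$$
\Big[\langle a,\bar x\rangle+T(\bar x)\Big]_{\theta_1}^{\theta_2}=\int_{\theta_1}^{\theta_2}\langle a',\bar x\rangle\,d\theta .
$$

Differentiation proves (12) outside a finite set. Continuity proves it everywhere.

*Step 2.* Let $M\subset\Gamma$ be a $C^1$ cell. Every tangent vector of $M$ is the velocity of a definable $C^1$ curve in $M$, so (12) holds for all tangent vectors.

On a small open part of $M$, the projection $(a,\bar x)\mapsto\bar x$ has constant rank $q$. By the rank theorem, its image is a $q$-dimensional manifold $Y$, and its fibers have dimension $\dim M-q$. By (12), on the fiber over $\bar x$ the vector $a+\nabla T(\bar x)$ is normal to $Y$ at $\bar x$. So this fiber lies in an affine space of dimension $n-q$. Hence $\dim M\le n$. □

### 4.4. The Convergence Theorem

**Theorem 3.** *Let the data of problem (1) be $C^2$ and tame. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, and for each $a\notin\mathcal N$ and $\varrho>0$ a number $\bar\kappa(a,\varrho)>0$, with the following property.*

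*Let $a\notin\mathcal N$ and $\tau_k\to0$. Let $\bar x$ be a feasible limit of the method at which MPSC quasinormality (for instance, MPSC-MF) or MPSC-RCR holds. Assume one of the following:*

*(i) $\kappa_k=\kappa<\bar\kappa(a,\varrho)$ for all $k$, and $\|\bar x\|<\varrho$;*

*(ii) the data are polynomially tame, $\kappa_k\to0$, and $\tau_k/\kappa_k^N\to0$ for every $N$. For example, $\kappa_k=1/(1+\log(1/\tau_k))$.*

*Then $\bar x$ is M⁺-stationary. If the biactive multipliers at $\bar x$ are unique, then $\bar x$ is S-stationary.*

**Proof.** Take $\mathcal N$ from Lemma 5. The set $Z(a)$ has finitely many points of norm less than $\varrho$. By Lemma 4, each of them that is not M⁺-stationary lies outside $L(a,\kappa)$ for all small $\kappa$. Choose $\bar\kappa(a,\varrho)$ to serve for all these points.

Pass to a subsequence with $v^k\to\bar v$. By Theorem 2, the multiplier estimates are bounded by some constant $C$. In case (i), it follows that $\bar x\in L(a,\kappa)$, so $\bar x$ is M⁺-stationary.

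In case (ii), suppose that $\bar x$ is not M⁺-stationary. By Lemma 4, there is $\kappa_0>0$ such that $\bar x\notin L(a,\kappa)$ for $\kappa<\kappa_0$. Choose a closed ball $U$ around $\bar v$ whose $x$-projection contains no point of $Z(a)\setminus\{\bar x\}$. For $\kappa<\kappa_0$, let $\Sigma_\kappa$ be the set of $\tau\in(0,1)$ such that $P_{\tau,\kappa,a}$ has a second-order point in $U$ with estimates bounded by $C$. Put

$$
\tau_*(\kappa)=\inf(\Sigma_\kappa\cup\{1\}).
$$

We claim that $\tau_*(\kappa)>0$. Otherwise, such second-order points accumulate at a point of $U$ as $\tau\to0$. The bound on the estimates and Lemma 2 show that this point is the lift of a feasible point. That feasible point lies in $L(a,\kappa)$, contrary to the choice of $U$ and $\kappa_0$.

The function $\tau_*$ is definable in a polynomially bounded structure. Hence $\tau_*(\kappa)\ge\kappa^N$ for some $N$ and all small $\kappa$. For large $k$ we obtain $\tau_k\ge\tau_*(\kappa_k)\ge\kappa_k^N$, contradicting (ii).

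The last assertion follows from Theorem 1. □

Example 2 shows that neither conclusion holds for the relaxation of [11]. Example 3 and Proposition 1(iii) show that the uniqueness assumption cannot be dropped from the last assertion. Tameness and the logarithmic term cannot be dropped either.

**Example 4.** Minimize $x_1+q(x_2)$ subject to $x_1x_2=0$, where $q(\sigma)=e^{-1/\sigma^2}\cos(1/\sigma)$ and $q(0)=0$. Oscillating examples of this kind are familiar for complementarity constraints.

The $C^\infty$ function $q$ has strict local minimizers $\sigma_i\downarrow0$, and each $(0,\sigma_i)$ is a strict local minimizer of the problem. By Proposition 1(iii) and a diagonal argument, the origin is a feasible limit for every choice of the parameters. The active gradients there are independent and the biactive multiplier is $(-1,0)$. So the origin is not M⁺-stationary. The same argument applies to any scheme with the property in Proposition 1(iii).

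**Example 5.** Minimize $x_1+x_2^2$ subject to $x_1x_2=0$, and delete the terms $\psi_\ell$ from (2). For $z\ne0$, minimization over $y$ and $x_1$ leaves

$$
x_2^2+\tau a_2x_2+\frac{(x_2-z)^2}{2\tau^2}-\frac{(1+\tau a_1)^2}{2}\Big(\tau^2+\frac{\tau^8}{z^2}\Big).
$$

Put $x_2=\tau\xi$ and $z=\tau\zeta$, divide by $\tau^2$ and drop a constant. For $\zeta$ bounded away from $0$, the result is

$$
\xi^2+a_2\xi+\frac{(\xi-\zeta)^2}{2\tau^2}+O(\tau^4).
$$

If $a_2\ne0$, this function has local minimizers tending to $(-a_2/2,-a_2/2)$. The corresponding local minimizers $v$ converge to the origin, which is not M⁺-stationary.

## 5. Conclusions

The S-stationarity statement of [11] fails under MPSC-MF. For tame data, almost every tilt and a suitable slope, the method (2) has M⁺-stationary feasible limits under that qualification, under quasinormality, or under relaxed constant rank. These limits are S-stationary when the biactive multipliers are unique. For general $C^2$ data, the same qualifications and a vanishing slope still give M-stationarity.

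We do not prove B-stationarity when the biactive multipliers are not unique, and the threshold $\bar\kappa$ is not explicit. The subproblems become ill-conditioned as $\tau\to0$, and we have not tested them numerically. An augmented Lagrangian version with the same guarantees is a natural subject for further work.
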